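\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Universality of Ridge Regression over Averaged Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Averaging the least squares loss over an uncertainty set gives ridge regression, because a quadratic loss sees only two moments of the set. We prove that this equivalence holds approximately for every convex loss of polynomial growth, at every noise level, and for every convex uncertainty set that treats the samples alike. With $k$ features, each such set has a list of at most $k/\alpha$ exceptional directions. Whatever the data, the loss and the convex constraints, a ridge solution whose correlation with each listed direction is at most $\alpha$ solves the averaged problem up to an error $O(\alpha^{1/16})$. The list cannot be sublinear in $k$. For generically oriented features, the error is $O(1/k)$ for symmetric sets and $O(1/\sqrt k)$ for non-symmetric sets, and both rates are optimal. The main step is a packing theorem for the non-Gaussian directions of a convex body.
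\end{abstract}

\section{Introduction}
Robustness to errors in the data is one of the standard explanations of regularization. In the worst-case model, the shape of the uncertainty set determines the penalty, and any norm can arise (El Ghaoui and Lebret, 1997; Bertsimas and Copenhaver, 2018). Bertsimas and Ma (2023) replaced the worst case by the average over the set and found a different picture. For least squares, the ellipsoidal, box, diamond, budget and Schatten sets all give ridge regression. They concluded that ridge protects against perturbations of many different structures, singled out symmetry as the relevant geometric property, and proposed carrying the formulation to other losses and to constrained problems.

Their computation cannot tell whether the prevalence of ridge comes from averaging or from the square. For the absolute, quantile, Huber, hinge or logistic loss, the averaged objective depends on the whole distribution of the perturbation. The central limit theorem for convex bodies does not settle the question either. It describes most directions, whereas an optimizer searches all of them and may prefer the exceptions.

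In this work we show that the prevalence of ridge comes from convexity. For a box, one expects the shape of the set to matter only when a few coordinates dominate the solution. We prove that every convex set in dimension $k$ behaves in this way, with $O(k)$ directions in the role of the coordinate axes. We also find the exact order of the error for generically oriented data, and this is where symmetry matters.

\subsection{Related Literature}
\subsubsection{Feature Noise and Regularization}
For non-quadratic losses, the usual link between noise and ridge is a second-order expansion for small noise (Bishop, 1995; Wager, Wang and Liang, 2013). Wang and Manning (2013) replace noise with independent coordinates by Gaussian noise. Universality theorems for empirical risk minimization, such as that of Montanari and Saeed (2022), restrict the minimization to directions in which the projections are nearly Gaussian. We allow large noise with dependent coordinates, and we place no such restriction on the competing solutions.

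\subsubsection{Projections of High-Dimensional Distributions}
Klartag (2007) proved that most marginals of an isotropic convex body are nearly Gaussian. Under a Poincar\'e inequality, the average Kolmogorov distance is $O(\log k/k)$ (Bobkov, Chistyakov and G\"otze, 2020). For bodies invariant under coordinate reflections, Klartag (2009) gave a condition on the individual direction: the error is $O(\sum_j\theta_j^4)$. We know of no earlier bound of linear size on the exceptional directions of a general convex body.

The optimality of a solution also depends on the centroids of the slices of the body. Li and Duan (1989) showed how linear conditional means interact with convex losses. Hall and Li (1993) proved that conditional means are almost linear in most directions, and Steinberger and Leeb (2018) gave explicit bounds. These are the closest predecessors of our result for generic orientations. Our main external tool is the Kannan--Lov\'asz--Simonovits (KLS) inequality, proved by Bizeul, Klartag and Lehec (2026) using a criterion of Song and Zhang.

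\subsection{Contributions}
\begin{itemize}
\item We attach to each averaged problem a ridge problem, with a smoothed loss and an explicit regularization strength. We bound the gap between the two by one geometric quantity, which depends only on the uncertainty set and on the direction of the ridge solution (Theorem~\ref{thm:reduction}).
\item We prove that this quantity is small in \emph{every} direction nearly orthogonal to a list of $O(k)$ vectors. One list serves all losses, data and constraints (Theorem~\ref{thm:main}a).
\item For generically oriented features, we obtain the rate $1/k$ for symmetric sets and $1/\sqrt k$ for general sets, with no logarithmic factor and no condition on the sample size (Theorem~\ref{thm:main}b).
\item We show that both rates and the linear size of the list are optimal (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Structure of the Paper}
Section 2 recalls the facts we need on log-concave measures. Section 3 defines the averaged problem and its ridge counterpart. Section 4 proves the geometric results, and Section 5 derives the main theorems from them. Section 6 gives matching examples, and Section 7 concludes. Three lemmas are proved in the Appendix.

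\section{Brief Overview of Log-Concave Measures}
\subsection{Notation}
Throughout, $k\ge2$. We write $\|\cdot\|$ for the norm of a Hilbert space, which for matrices and tensors is the Frobenius norm. The uniform probability on $S^{k-1}$ is $\sigma$, and $g$ is a standard normal variable with density $\varphi$. The letters $c,C$ denote positive universal constants, and subscripts such as $C_K$ indicate dependence on a parameter.

\subsection{Isotropic Vectors}
A random vector is \emph{isotropic} if it has mean zero and identity covariance. From now on, $\delta$ is an isotropic vector in $\R^k$ with a log-concave density. For a unit vector $\theta$ we put $Z=\theta^\top\delta$. Marginals of log-concave measures are log-concave.

\begin{lemma}\label{lem:standard}
\begin{enumerate}[label=\alph*)]
\item The density of $Z$ is at most $1$, and $\Pb(|Z|>t)\le e^{1-t}$.
\item An isotropic log-concave density in dimension at most five is bounded by $Ce^{-c\|x\|}$.
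\item If $W$ is an affine function of $\delta$ and $a^2=\E W^2$, then $\Pb(|W|\ge a/16)\ge1/2$ and $\E|W|^q\le C_qa^q$ for $q\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) see Lov\'asz and Vempala (2007, Section 5), and for (b) see Kim and Samworth (2016). The moment bound in (c) follows from (a). For the probability bound, use the density bound in (a) if $\Var W\ge a^2/16$, and Chebyshev's inequality otherwise.
\end{proof}

The coordinates of $(1,\delta)\in\R^{1+k}$ are orthonormal in $L^2$. Hence, for every real random variable $\xi$,
\begin{equation}\label{eq:bessel}
\|\E[\xi\,(1,\delta)]\|^2\le\E\xi^2 .
\end{equation}

\subsection{The Poincar\'e Inequality}
\begin{theorem}[Bizeul, Klartag and Lehec, 2026, Theorem 1.1]\label{thm:kls}
There is a universal constant $C_0$ such that $\Var f(\delta)\le C_0\,\E\|\nabla f(\delta)\|^2$ for every isotropic log-concave $\delta$ and every locally Lipschitz, square integrable $f$.
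\end{theorem}

A Poincar\'e inequality implies exponential concentration of Lipschitz functions. For $r=\|\delta\|/\sqrt k$ we therefore have
\begin{equation}\label{eq:shell}
\E r^2=1,\qquad \Var r+\Var r^2\le C/k,\qquad \Pb(r\notin[3/4,3/2])\le Ce^{-c\sqrt k}.
\end{equation}

\section{Convex Losses under Averaged Uncertainty}
\subsection{Characterization of the Averaged Problem}
Let $\U\subset\R^{n\times k}$ be a convex body, and let $\Delta$ be uniform on $\U$, with rows $\Delta_1,\dots,\Delta_n$. We assume that $\U$ \emph{treats the samples alike}, meaning that the rows have the same law. This holds whenever $\U$ is invariant under permutations of the rows, and in particular for all the norm balls studied by Bertsimas and Ma. The rows may be dependent.

\begin{definition}[Averaged problem]
Let $x_1,\dots,x_n\in\R^k$ be the samples, let $\ell_1,\dots,\ell_n:\R\to\R$ be convex functions of at most polynomial growth, and let $\B\subseteq\R^k$ be closed and convex. The averaged problem is
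\[
\min_{\beta\in\B}J_\U(\beta),\qquad
J_\U(\beta)=\frac1{\operatorname{vol}(\U)}\int_\U\sum_{i=1}^n\ell_i\big((x_i+\Delta_i)^\top\beta\big)\,d\Delta .
\]
\end{definition}

The outcomes are part of the losses. For example, $\ell_i(z)=|y_i-z|$ or $\ell_i(z)=(1-y_iz)_+$.

We absorb the mean of the rows into the $x_i$, and change variables linearly so that their covariance is $\tau^2I$. Each row then has the law of $\tau\delta$, with $\delta$ isotropic and log-concave. All norms, angles and rotations below refer to these coordinates. If the original covariance is $\Sigma$, the penalty $\tau^2\|\beta\|^2$ reads $\beta^\top\Sigma\beta$ in the original ones. We call $\U$ \emph{symmetric} if it is symmetric about its centroid, in which case $\delta$ and $-\delta$ have the same law.

\subsection{Connection to Ridge Regularization}
\begin{definition}[Ridge solution]
A ridge solution is a minimizer $\beta^*$ over $\B$ of
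\[
J_0(\beta)=\sum_{i=1}^n\E\,\ell_i\big(x_i^\top\beta+\tau\|\beta\|\,g\big).
\]
\end{definition}

The function $J_0$ is the average over Gaussian perturbations, so it is convex. It depends on $\U$ only through $\tau$. We always consider a ridge solution $\beta^*\ne0$, and write
\begin{equation}\label{eq:notation}
\theta=\beta^*/\|\beta^*\|,\qquad s=\tau\|\beta^*\|,\qquad h_i(t)=\ell_i'(x_i^\top\beta^*+st),
\end{equation}
where $\ell_i'$ is the right derivative. The next lemma explains the name.

\begin{lemma}\label{lem:ridge}
Let $\bar\ell_i(z)=\E\,\ell_i(z+sg)$. Then $\beta^*$ solves
\[
\min_{\beta\in\B}\ \sum_{i=1}^n\bar\ell_i(x_i^\top\beta)+\lambda\|\beta\|^2,
\qquad \lambda=\frac{\tau^2}2\sum_{i=1}^n\bar\ell_i''(x_i^\top\beta^*).
\]
\end{lemma}
\begin{proof}
We have $\nabla J_0(\beta^*)=\sum_i\E[h_i(g)(x_i+\tau g\theta)]$. Gaussian integration by parts turns this into $\sum_i\bar\ell_i'(x_i^\top\beta^*)x_i+2\lambda\beta^*$. So the two convex objectives have the same gradient at $\beta^*$.
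\end{proof}

For least squares, smoothing only adds a constant to the loss, and $\lambda=n\tau^2$. For the box of radius $\rho$ this is the value $n\rho^2/3$ of Bertsimas and Ma.

\section{General Results over Convex Uncertainty Sets}
We compare the mass and the first moment of each half-space with their Gaussian values.

\begin{definition}[Defects]
For a unit vector $\theta$ and $t\in\R$, let
\begin{gather*}
D_\theta(t)=\E[\one_{Z>t}\,(1,\delta)]-\E[\one_{g>t}\,(1,g\theta)]\in\R^{1+k},\\
\eta(\theta)=\sup_t e^{|t|/8}\|D_\theta(t)\|,\qquad
\zeta(\theta)=\sup_h\big\|\E[h(Z)\delta]-\theta\,\E h'(Z)\big\|.
\end{gather*}
The last supremum is over differentiable $h$ for which $h'$ is $1$-Lipschitz. We call $\eta$ the \emph{defect} and $\zeta$ the \emph{smooth defect}.
\end{definition}

Replacing the events $Z>t$ and $g>t$ by their complements only changes the sign of $D_\theta(t)$. So \eqref{eq:bessel} and Lemma~\ref{lem:standard}a give
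\begin{equation}\label{eq:Dtail}
\|D_\theta(t)\|\le Ce^{-|t|/2},
\end{equation}
and $\eta\le C$. Adding an affine function to $h$ does not change the vector in the definition of $\zeta$. We may thus take $h(0)=h'(0)=0$, which shows that $\zeta\le C$ as well.

\begin{lemma}\label{lem:smooth}
For every unit vector $\theta$, $\eta(\theta)\le C\zeta(\theta)^{1/4}$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:smooth}.
\end{proof}

\subsection{Exceptional Directions}
We need a weighted inequality for vector fields. The case $A=I$ is the $H^{-1}$ bound behind the thin-shell theorem of Klartag and Lehec (2025), and anisotropic bounds of this kind appear in Letwin (2026). We derive the form we need from Theorem~\ref{thm:kls}.

\begin{lemma}\label{lem:field}
Let $A$ be positive definite, and let $V:\R^k\to\R^k$ be a $C^1$ field whose Jacobian $\nabla V$ has at most linear growth. Then
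\[
\big(\E\,\delta^\top V(\delta)\big)^2\le C\,\tr(A^2)\;\E\big\|A^{-1/2}\,\nabla V(\delta)\,A^{-1/2}\big\|^2 .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:field}.
\end{proof}

Call unit vectors $\theta_1,\dots,\theta_N$ \emph{$\alpha$-incoherent} if $|\theta_j^\top\theta_l|\le\alpha$ for all $j\ne l$. For fixed $\alpha$, such a family can have exponentially many members. The next theorem implies that only linearly many of them can have a large defect.

\begin{theorem}[Packing of non-Gaussian directions]\label{thm:packing}
There is a universal constant $C_1$ with the following property. If $0<\alpha<1$ and $\theta_1,\dots,\theta_N$ are $\alpha$-incoherent with $N\ge k/\alpha$, then
\[
\frac1N\sum_{j=1}^N\zeta(\theta_j)\le C_1\alpha^{1/4}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: one vector field for the whole family.}
Put $Z_j=\theta_j^\top\delta$. Choose functions $H_j$ with $1$-Lipschitz derivatives that attain at least half of $\zeta(\theta_j)$. After adding linear functions, we may assume that $f_j=H_j'(Z_j)$ has mean zero. Then there are unit vectors $u_j$ with $\E[H_j(Z_j)\,u_j^\top\delta]\ge\zeta(\theta_j)/2$. The field $V(x)=\sum_jH_j(\theta_j^\top x)\,u_j$ satisfies
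\[
\E\,\delta^\top V(\delta)\ge\frac12\sum_j\zeta(\theta_j),\qquad \nabla V(\delta)=\sum_jf_j\,u_j\theta_j^\top .
\]

\emph{Step 2: the choice of metric.}
Let $\Theta=\sum_j\theta_j\theta_j^\top$, and define
\[
A=\Big(\alpha^{-1}I+\Theta+\sum_ju_ju_j^\top\Big)^{1/2}.
\]
Then $\tr(A^2)=k/\alpha+2N\le3N$. Put
\[
a_{jl}=\theta_j^\top A^{-1}\theta_l,\qquad b_{jl}=u_j^\top A^{-1}u_l,\qquad \gamma_{jl}=\E f_jf_l .
\]
Lemma~\ref{lem:field} gives
\begin{equation}\label{eq:triple}
\Big(\sum_j\zeta(\theta_j)\Big)^2\le CN\sum_{j,l}a_{jl}b_{jl}\gamma_{jl}.
\end{equation}
Since $\Theta\preceq A^2$, we have $\sum_{j,l}a_{jl}^2=\tr(A^{-1}\Theta A^{-1}\Theta)\le\tr\Theta=N$. In the same way $\sum_{j,l}b_{jl}^2\le N$. Also $A^{-1}\preceq\sqrt\alpha\,I$. Therefore
\begin{equation}\label{eq:ab}
\sum_{j,l}|a_{jl}b_{jl}|\le N,\qquad \max_{j,l}|a_{jl}b_{jl}|\le\alpha .
\end{equation}

\emph{Step 3: each $f_j$ is correlated with few others.}
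Let $q=\lceil1/\alpha\rceil\le2/\alpha\le N$, and let $S$ be any set of $q$ indices. The Gram matrix of $(\theta_l)_{l\in S}$ has operator norm at most $1+(q-1)\alpha\le2$. So for every $v\in\R^S$, the centered variable $F=\sum_{l\in S}v_lf_l$, viewed as a function of $\delta$, satisfies
\[
\|\nabla F\|^2=\Big\|\sum_{l\in S}v_lH_l''(Z_l)\,\theta_l\Big\|^2\le2\|v\|^2\quad\text{almost surely}.
\]
Theorem~\ref{thm:kls} gives $\E F^2\le2C_0\|v\|^2$. Since $\E f_j^2\le\Var Z_j=1$, taking $v_l=\gamma_{jl}$ and applying Cauchy--Schwarz to $\E f_jF$ yields $\sum_{l\in S}\gamma_{jl}^2\le2C_0$.

Now let $S_j$ index the $q$ largest values of $|\gamma_{jl}|$, for $j$ fixed. Then
\[
\sum_{l\in S_j}|\gamma_{jl}|\le\sqrt{2C_0q}\le\frac C{\sqrt\alpha},\qquad
|\gamma_{jl}|\le\sqrt{2C_0/q}\le C\sqrt\alpha\quad\text{for }l\notin S_j .
\]
Use the second bound of \eqref{eq:ab} for $l\in S_j$ and the first for $l\notin S_j$. This gives $\sum_{j,l}|a_{jl}b_{jl}\gamma_{jl}|\le CN\sqrt\alpha$, and \eqref{eq:triple} finishes the proof.
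\end{proof}

\begin{corollary}\label{cor:list}
For every $0<\alpha<1$ there is a set $\D$ of at most $k/\alpha$ unit vectors such that every unit vector $\theta$ with $|\theta^\top d|\le\alpha$ for all $d\in\D$ satisfies $\eta(\theta)\le C\alpha^{1/16}$.
\end{corollary}
\begin{proof}
Call $\theta$ exceptional if $\zeta(\theta)>C_1\alpha^{1/4}$. By Theorem~\ref{thm:packing}, an $\alpha$-incoherent family of exceptional vectors has fewer than $k/\alpha$ members. Let $\D$ be such a family of largest size. A vector $\theta$ as in the statement is not exceptional, since otherwise it could be added to $\D$. Now apply Lemma~\ref{lem:smooth}.
\end{proof}

\begin{remark}
The Wasserstein distance from $Z$ to $g$ is at most $2\zeta(\theta)$; see Appendix~\ref{app:smooth}. Theorem~\ref{thm:packing} is therefore also a deterministic form of the central limit theorem for convex bodies. For small $\alpha$, fix any $\alpha$-incoherent family of at least $k/\alpha$ directions. Then every isotropic convex body has nearly Gaussian marginals along most members of that family.
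\end{remark}

\subsection{Symmetric and Non-Symmetric Uncertainty Sets}
We now bound the mean square of the defect, using spherical harmonics (Atkinson and Han, 2012). Let $p(u)=c_k(1-u^2/k)_+^{(k-3)/2}$ be the density of $\sqrt k$ times a coordinate under $\sigma$, and let $q_0,q_1,\dots$ be its orthonormal polynomials. With $\tilde p(u)=(1-u^2/k)p(u)$ and $\lambda_m=m(m+k-2)/k$, they satisfy
\begin{equation}\label{eq:sturm}
(\tilde p\,q_m')'=-\lambda_m\,p\,q_m,\qquad \int\tilde p\,(q_m')^2=\lambda_m .
\end{equation}
The function $Y_m(x,\theta)=q_m(\sqrt k\,\theta^\top x/\|x\|)$ is a spherical harmonic of degree $m$ in $\theta$. Harmonics of different degrees are orthogonal, and so are their spherical gradients. A harmonic $Y$ of degree $m$ has $\int\|\nabla_SY\|^2d\sigma=k\lambda_m\int Y^2d\sigma$. Recall that $r=\|\delta\|/\sqrt k$.

\begin{lemma}\label{lem:harmonic}
Let $k\ge20$. Let $e_1,e_2,\dots$ be measurable maps from $[0,\infty)$ to the unit ball of a separable Hilbert space, all vanishing outside $[1/2,2]$, and suppose that $e_1,e_2$ are $1$-Lipschitz. Put $G_m(\theta)=\E[e_m(r)Y_m(\delta,\theta)]$. Then
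\[
\sum_{m\ge1}\int\|G_m\|^2d\sigma\le C/k^2 .
\]
If $\delta$ is symmetric, the bound improves to $C/k^3$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:harmonic}.
\end{proof}

\begin{theorem}[Mean square defect]\label{thm:mean}
We have $\int\eta^2d\sigma\le C/k$. If $\delta$ is symmetric, then $\int\eta^2d\sigma\le C/k^2$.
\end{theorem}
\begin{proof}
Since $\eta\le C$, we may assume that $k\ge20$. Let $\mathcal H=L^2(e^{|z|}dz)$, with dual norm $\|h\|_*^2=\int h(z)^2e^{-|z|}dz$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[3/4,3/2]$ and vanishes outside $[1/2,2]$. Define elements of $\mathcal H$ by
\[
e_m(r)(z)=\frac{\chi(r)}r\,(p\,q_m)(z/r)\quad(m\ge0),\qquad
\tilde e_m(r)(z)=\frac{\chi(r)}{\sqrt{\lambda_m}}\,(\tilde p\,q_m')(z/r)\quad(m\ge1).
\]
The explicit formula for $p$ and Stirling's formula give
\[
p+|p'|+|p''|\le Ce^{-u^2/8},\qquad |p-\varphi|\le Ck^{-1}e^{-u^2/8}.
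\]
In particular $\tilde p\le p\le Ce^{-2|u|}$. Together with $\int p\,q_m^2=1$ and \eqref{eq:sturm}, this shows that $\|e_m(r)\|+\|\tilde e_m(r)\|\le C$ for all $m$ and $r$. The polynomials $q_1,q_2$ have bounded coefficients, so $e_m$ and $\tilde e_m$ are $C$-Lipschitz for $m=1,2$. Thus Lemma~\ref{lem:harmonic} applies, up to a constant, to both sequences. Call the resulting functions $G_m$ and $\tilde G_m$, and put
\[
R_0=\Big\|\sum_{m\ge1}G_m\Big\|,\qquad R_1=\Big\|\sum_{m\ge1}\lambda_m^{-1/2}\,\nabla_S\tilde G_m\Big\|.
\]
The series converge in $L^2(\sigma)$ by orthogonality, and
\begin{equation}\label{eq:R}
\int R_0^2\,d\sigma\le\frac C{k^2},\qquad
\int R_1^2\,d\sigma=k\sum_{m\ge1}\int\|\tilde G_m\|^2d\sigma\le
\begin{cases}C/k&\text{in general},\\ C/k^2&\text{if $\delta$ is symmetric}.\end{cases}
\end{equation}
In degree zero, $e_0$ has a bounded second derivative as a function of $r^2$, and $e_0(1)=p$. Taylor's formula and \eqref{eq:shell} give $\|\E e_0(r)-\varphi\|\le C/k$.

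Let $h$ be piecewise continuous with at most linear growth. Expanding $u\mapsto h(ru)$ in the $q_m$ shows that the degree $m$ component of $\theta\mapsto\E[\chi(r)h(Z)]$ is $\int h(z)\,G_m(\theta)(z)\,dz$, where $G_0=\E e_0(r)$. Hence, for almost every $\theta$,
\begin{equation}\label{eq:scalar}
\big|\E[\chi(r)h(Z)]-\E h(g)\big|\le\|h\|_*\big(C/k+R_0(\theta)\big).
\end{equation}
Next let $H'=h$. Integrating by parts with \eqref{eq:sturm}, the degree $m\ge1$ component of $\theta\mapsto\E[\chi(r)H(Z)]$ is $\lambda_m^{-1/2}\int h(z)\,\tilde G_m(\theta)(z)\,dz$. The spherical gradient of this function is $\E[\chi(r)h(Z)\delta^\perp]$, where $\delta^\perp=\delta-Z\theta$. Hence, for almost every $\theta$,
\begin{equation}\label{eq:transverse}
\big\|\E[\chi(r)h(Z)\delta^\perp]\big\|\le\|h\|_*\,R_1(\theta).
\end{equation}

For rational $t\ge0$, apply \eqref{eq:scalar} to $\one_{z>t}$ and $z\one_{z>t}$, and apply \eqref{eq:transverse} to $\one_{z>t}$. These functions have $\|h\|_*\le Ce^{-t/4}$. Up to the factor $\chi$, the three bounds control the first coordinate of $D_\theta(t)$, its component along $\theta$, and its component orthogonal to $\theta$. By \eqref{eq:bessel} and \eqref{eq:shell}, removing $\chi$ costs at most
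\[
\Pb(\chi(r)\ne1)^{1/4}\,\Pb(Z>t)^{1/4}\le Ce^{-c\sqrt k}e^{-t/4}.
\]
For $t<0$ use the complementary half-line. Since $D_\theta$ is continuous in $t$, we obtain $\eta\le C(1/k+R_0+R_1)$ almost everywhere. Now apply \eqref{eq:R}.
\end{proof}

\section{Regression with Convex Losses}
\subsection{Problem Setting}
Fix a ridge solution $\beta^*\ne0$, and recall $\theta$, $s$ and $h_i$ from \eqref{eq:notation}. Define
\[
\|b\|_i^2=\E\big((x_i+\Delta_i)^\top b\big)^2=(x_i^\top b)^2+\tau^2\|b\|^2,\qquad
w_i=\int e^{-|t|/8}\,dh_i(t).
\]
Here $\|b\|_i$ is the typical change in the $i$-th prediction when the coefficients move by $b$. The weight $w_i$ measures how much the slope of $\ell_i$ varies at the scale of the noise. If $\ell_i$ is $L$-Lipschitz, then $w_i\le2L$. If $\ell_i'$ is $M$-Lipschitz, then $w_i\le16Ms$.

We call a convex function $\phi\ge0$ with $\phi(0)=0$ \emph{$K$-doubling}, where $K\ge2$, if $\phi(\pm2z)\le K\phi(z)$ for all $z$. Examples are $|z|^q$ for $q\ge1$, the Huber loss, and the quantile and expectile losses.

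\subsection{Gradient Representation}
\begin{lemma}\label{lem:gradient}
For every $\beta\in\B$, with $b=\beta-\beta^*$,
\[
b^\top\nabla J_\U(\beta^*)\ge-\eta(\theta)\sum_iw_i\|b\|_i .
\]
\end{lemma}
\begin{proof}
Since $Z$ has a density, $J_\U$ is differentiable at $\beta^*$, with gradient $\sum_i\E[h_i(Z)(x_i+\tau\delta)]$. For almost every $z$ we have $h_i(z)=h_i(0)+\int(\one_{z>t}-\one_{t\le0})\,dh_i(t)$. Insert this in the gradients of $J_\U$ and $J_0$. The terms that do not depend on $z$ cancel, leaving
\[
b^\top\big(\nabla J_\U(\beta^*)-\nabla J_0(\beta^*)\big)=\sum_i\int\big\langle D_\theta(t),\,(x_i^\top b,\tau b)\big\rangle\,dh_i(t).
\]
Fubini's theorem applies because $h_i$ has polynomial growth and $Z$ has exponential tails. The right side is at most $\eta(\theta)\sum_iw_i\|b\|_i$ in absolute value. Finally, $b^\top\nabla J_0(\beta^*)\ge0$ by the optimality of $\beta^*$.
\end{proof}

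\subsection{Equivalence with Ridge Regression}
\begin{theorem}[Approximate equivalence]\label{thm:reduction}
Suppose that $\eta(\theta)\le\varepsilon$. Then the following hold.
\begin{enumerate}[label=\alph*)]
\item For every $\beta\in\B$,
\[
J_\U(\beta^*)\le J_\U(\beta)+\varepsilon\sum_iw_i\|\beta-\beta^*\|_i .
\]
\item If $\ell_i(z)=\phi(y_i-z)$ and $\phi$ is $K$-doubling, then
\[
J_\U(\beta^*)\le(1+C_K\,\varepsilon)\inf_{\beta\in\B}J_\U(\beta).
\]
\item Suppose that each $\ell_i$ is $\mu_i$-strongly convex, with $\mu_i>0$, within distance $3s$ of $x_i^\top\beta^*$. Put $\kappa=\max_iw_i/(s\mu_i)$. If $\kappa\varepsilon\le c$, then every minimizer $\hat\beta$ of the averaged problem satisfies
\[
\|\hat\beta-\beta^*\|\le C\kappa\,\varepsilon\,\|\beta^*\|.
\]
In particular, $\kappa\le16M/\mu$ if $\mu\le\ell_i''\le M$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:gradient} and the convexity of $J_\U$.

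For (b), let $\psi(z)=\max\{\phi(z),\phi(-z)\}$. Then $\phi\le\psi\le K\phi$, and $\psi(ua)\le K\max\{1,u\}^{\log_2K}\psi(a)$ for $u,a\ge0$. Put
\[
a_i(\beta)=\big((y_i-x_i^\top\beta)^2+\tau^2\|\beta\|^2\big)^{1/2},\qquad T(\beta)=\sum_i\psi(a_i(\beta)).
\]
The number $a_i(\beta)$ is the $L^2$ norm of the $i$-th perturbed residual. By Lemma~\ref{lem:standard}c, which also covers Gaussian vectors, both $J_\U$ and $J_0$ lie between $T/C_K$ and $C_KT$. Since $J_0(\beta^*)\le J_0(\beta)$, it follows that $T(\beta^*)\le C_KT(\beta)$ for all $\beta\in\B$.

Write $a_i^*=a_i(\beta^*)>0$. Convexity gives $|\phi'(z)|\le\psi(2R)/R$ for $|z|\le R$. Taking $R=a_i^*(1+|t|)$, we get
\[
|h_i(t)|\le C_K(1+|t|)^{\log_2K}\,\psi(a_i^*)/a_i^* .
\]
Integration by parts then gives $w_i\le C_K\psi(a_i^*)/a_i^*$. Also $\|\beta-\beta^*\|_i\le a_i^*+a_i(\beta)$. Since $\psi(a)/a$ is nondecreasing, we have $a'\psi(a)/a\le\psi(a)+\psi(a')$. Therefore
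\[
\sum_iw_i\|\beta-\beta^*\|_i\le C_K\big(T(\beta^*)+T(\beta)\big)\le C_KJ_\U(\beta),
\]
and (b) follows from (a).

For (c), let $b=\hat\beta-\beta^*\ne0$, $W_i=(x_i+\tau\delta)^\top b$ and $z_i=x_i^\top\beta^*+sZ$. The remainder
\[
B_i=\ell_i(z_i+W_i)-\ell_i(z_i)-\ell_i'(z_i)W_i
\]
is nonnegative. When $|Z|\le2$, it is at least $\frac12\mu_i|W_i|\min\{|W_i|,s\}$. By Chebyshev's inequality and Lemma~\ref{lem:standard}c, the events $|Z|\le2$ and $|W_i|\ge\|b\|_i/16$ hold together with probability at least $1/4$. Since $\|b\|_i\ge s\|b\|/\|\beta^*\|$, Lemma~\ref{lem:gradient} gives
\[
0\ge J_\U(\hat\beta)-J_\U(\beta^*)=b^\top\nabla J_\U(\beta^*)+\sum_i\E B_i
\ge\Big(c'\min\Big\{\frac{\|b\|}{\|\beta^*\|},1\Big\}-\kappa\varepsilon\Big)\sum_is\mu_i\|b\|_i
\]
for a universal $c'>0$. This proves (c) with $c=c'/2$.
\end{proof}

We can now state the main result.

\begin{theorem}[Universality of ridge regression]\label{thm:main}
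Let $\U\subset\R^{n\times k}$ be any convex body that treats the samples alike.
\begin{enumerate}[label=\alph*)]
\item \emph{All data.} For every $0<\alpha<1$ there is a set $\D$ of at most $k/\alpha$ unit vectors, depending only on $\U$ and $\alpha$, with the following property. For all samples, losses and constraint sets, if a ridge solution $\beta^*\neq0$ satisfies
\[
|d^\top\beta^*|\le\alpha\|\beta^*\|\quad\text{for all }d\in\D,
\]
then the conclusions of Theorem~\ref{thm:reduction} hold with $\varepsilon=C\alpha^{1/16}$.
\item \emph{Generic orientation.} Fix any samples, losses and constraint set, with a ridge solution $\beta^*\ne0$. Apply a uniformly random orthogonal map $O$ to the samples and to $\B$. Then $O\beta^*$ is a ridge solution, and the conclusions of Theorem~\ref{thm:reduction} hold for it with a random $\varepsilon$ such that
\[
(\E\varepsilon^2)^{1/2}\le
\begin{cases}C/k&\text{if $\U$ is symmetric},\\ C/\sqrt k&\text{in general}.\end{cases}
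\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Corollary~\ref{cor:list}. For (b), the ridge problem is equivariant under $O$, and $s$, $w_i$ and $\kappa$ do not change. The direction $O\theta$ has law $\sigma$. Take $\varepsilon=\eta(O\theta)$ and apply Theorem~\ref{thm:mean}.
\end{proof}

For example, consider least absolute deviations with a symmetric set. For any data set in generic orientation, a nonzero ridge solution is optimal for the averaged problem up to an expected factor $1+C/k$. This holds for every sample size and every noise level.

\begin{remark}
Part (a) also covers much weaker randomness than a rotation. Suppose that $\alpha=4\|\theta\|_\infty\sqrt{\log k}<1$. Then $|\D|\le k^{3/2}$. By Hoeffding's inequality, the hypothesis of (a) holds for all but a fraction $2k^{-6}$ of the sign changes of $\theta$. If $\U$ is invariant under sign changes of its columns, as the box, diamond and budget sets are, then $\eta$ is invariant under sign changes too. The conclusion then holds for $\theta$ itself.
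\end{remark}

\section{Sharpness of the Results}
In the examples below, $\tau=1$ and $\B=\R^k$. They show that the defect is the exact obstruction to the equivalence, and that Theorem~\ref{thm:main} has the right dependence on $k$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=\alph*)]
\item For every $\U$, $\theta$ and $t$, there is a problem with $2$-Lipschitz losses and ridge solution $\theta$ such that $\|\nabla J_\U(\theta)\|\ge n\|D_\theta(t)\|$.
\item For the box, there are problems with $1\le\ell_i''\le3$ for which, in the setting of Theorem~\ref{thm:main}b, the relative distance between the two solutions is at least $c/k$ with probability tending to one as $k\to\infty$. For a product of triangles and even $k$, the same holds with $c/\sqrt k$.
\item For the box and any set $\D$ of at most $ck$ vectors, there is a problem with $1\le\ell_i''\le3$ such that $\beta^*$ is a unit vector orthogonal to $\D$ and $\|\hat\beta-\beta^*\|\ge c$.
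\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $\varsigma=\pm1$, $x_i=\varsigma\theta$ and $\ell_i(z)=(z-\varsigma-t)_+-az$, where $a=\Pb(g>t)+\varsigma\varphi(t)$. Then $\nabla J_0(\theta)=0$. Writing $D_\theta(t)=(D^0,D^1)\in\R\times\R^k$, we have $\nabla J_\U(\theta)=n(\varsigma D^0\theta+D^1)$. By the parallelogram law, one of the two signs gives the claim.

For (b) and (c), let $x_i=\theta$ and $\ell_i(z)=(z-y)^2+\cos(z-1+\gamma)$. With $\Phi(\beta)=\E e^{\mathrm i\beta^\top\delta}$,
\[
J_\U(\beta)/n=(\theta^\top\beta-y)^2+\|\beta\|^2+\operatorname{Re}\big[e^{\mathrm i(\theta^\top\beta-1+\gamma)}\Phi(\beta)\big].
\]
The same formula with $\Phi(\beta)=e^{-\|\beta\|^2/2}$ gives $J_0$. Its gradient at $\theta$ is parallel to $\theta$, and we choose $y=y(\gamma)$ to make it vanish. Then $\beta^*=\theta$. The Hessian of $J_\U/n$ is at most $6I$, so
\begin{equation}\label{eq:lower}
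\|\hat\beta-\beta^*\|\ge\tfrac16\big\|\operatorname{Re}[e^{\mathrm i\gamma}\nabla\Phi(\theta)]^\perp\big\|,
\end{equation}
where $\perp$ denotes the component orthogonal to $\theta$.

For the box $[-\sqrt3,\sqrt3]^{n\times k}$ take $\gamma=0$. On the unit ball, $\log\Phi(\beta)=\sum_j\Lambda(\beta_j)$, where
\[
\Lambda(u)=\log\frac{\sin(\sqrt3u)}{\sqrt3u},\qquad \Lambda'(u)=-u-\frac{u^3}5+O(|u|^5).
\]
Let $\theta$ be uniform on the sphere. By the law of large numbers, $\Phi(\theta)\to e^{-1/2}$ in probability. The component of $(\theta_j^3)_j$ orthogonal to $\theta$ has squared norm
\[
\sum_j\theta_j^6-\Big(\sum_j\theta_j^4\Big)^2=\frac{15-9+o_\Pb(1)}{k^2},
\]
while the remainder has norm $O_\Pb(k^{-2})$. So \eqref{eq:lower} gives the first claim of (b).

For the second claim, identify $\R^k$ with $\mathbb C^{k/2}$. Let each row range over a product of isotropic equilateral triangles, each with a vertex on the real axis, and take $\gamma=\pi/2$. Near zero, each factor contributes to $\log\Phi$ the analytic function $-|u|^2/2-\mathrm i\nu\operatorname{Re}(u^3)+O(|u|^4)$. Here $\nu\ne0$, since the triangle has a nonzero third moment along its axis. The gradient of $\sum_j\operatorname{Re}(\theta_j^3)$ has a component orthogonal to $\theta$ of squared norm
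\[
9\sum_j|\theta_j|^4-9\Big(\sum_j\operatorname{Re}\theta_j^3\Big)^2=\frac{36+o_\Pb(1)}k .
\]
The gradient of the remainder has norm $O_\Pb(1/k)$, and again $\Phi(\theta)\to e^{-1/2}$. This proves (b).

For (c), return to the box. The function $\Lambda'(u)/u$ is strictly decreasing on $(0,1]$, by the product formula for the sine. So $\|\nabla\Phi(v)^\perp\|$ equals a positive universal constant at every unit vector $v$ whose nonzero coordinates are $3/5$ and $4/5$. There are at least $k/3$ orthonormal vectors of this form. One of them has a projection of norm at most $\sqrt{3c}$ on the span of $\D$, and so lies within $C\sqrt c$ of a unit vector $\theta$ orthogonal to $\D$. By isotropy, the gradient and Hessian of $\Phi$ have operator norm at most $1$. Hence $v\mapsto\nabla\Phi(v)^\perp$ is $C$-Lipschitz on the sphere. For $c$ small enough, \eqref{eq:lower} proves (c).
\end{proof}

\section{Conclusions}
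The equivalence between averaged uncertainty and ridge regularization does not depend on the squared loss. For any convex loss and any convex constraints, the shape of a convex uncertainty set matters beyond its first two moments only when the ridge solution is correlated with one of $O(k)$ directions. Symmetry is not needed for the equivalence, but it improves the generic error from $1/\sqrt k$ to $1/k$.

Two questions remain open. We have not tried to optimize the exponent $1/16$. Also, our list of exceptional directions comes from a maximality argument, and we do not know whether it can be computed efficiently.

\section*{Appendix}
\appendix

\section{Proof for Lemma \ref{lem:smooth}}\label{app:smooth}
Write $\zeta=\zeta(\theta)$. For a $1$-Lipschitz function $f$, Stein's equation $h'(z)-zh(z)=f(z)-\E f(g)$ has a solution whose derivative is $2$-Lipschitz (Chen, Goldstein and Shao, 2011, Lemma 2.4). Taking the component along $\theta$ in the definition of $\zeta$ gives
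\begin{equation}\label{eq:wass}
|\E f(Z)-\E f(g)|\le2\zeta .
\end{equation}
For $0<b\le1$, choose a smooth $h:\R\to[0,1]$ that equals $\one_{z>t}$ outside $[t,t+b]$, with $|h'|\le C/b$ and $|h''|\le C/b^2$. We use the definition of $\zeta$, the bound \eqref{eq:wass} for $h$ and $h'$, and the identity $\E[gh(g)]=\E h'(g)$. They give
\[
\big\|\E[h(Z)(1,\delta)]-\E[h(g)(1,g\theta)]\big\|\le C\zeta/b^2 .
\]
For a unit vector $u$, apply Lemma~\ref{lem:standard}b to the marginal of $\delta$ on a plane containing $\theta$ and $u$. This gives $\E[(1+|u^\top\delta|)\one_{t\le Z\le t+b}]\le Cb$, and the same holds in the Gaussian case. Hence $\|D_\theta(t)\|\le C(\zeta/b^2+b)$. Optimizing over $b$, and recalling that $\zeta\le C$, yields $\|D_\theta(t)\|\le C\zeta^{1/3}$. By \eqref{eq:Dtail},
\[
e^{|t|/8}\|D_\theta(t)\|=\big(e^{|t|/2}\|D_\theta(t)\|\big)^{1/4}\,\|D_\theta(t)\|^{3/4}\le C\zeta^{1/4}.
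\]
Taking the supremum over $t$ proves the lemma. \qed

\section{Proof for Lemma \ref{lem:field}}\label{app:field}
We may assume that the potential of $\delta$ is smooth, with Hessian bounded above and below by positive multiples of the identity. Indeed, every isotropic log-concave law is a limit of isotropic laws of this kind, weakly and in all moments (Bizeul, Klartag and Lehec, 2026, Section 2). After a rotation, $A$ is diagonal with entries $a_1,\dots,a_k$. Put $\xi=A^{1/2}\delta$ and $W(x)=A^{-1/2}V(A^{-1/2}x)$. We must show that
\[
\big(\E\,\xi^\top W(\xi)\big)^2\le C\tr(A^2)\,\E\|\nabla W(\xi)\|^2 .
\]

Let $Q_t$ be the Langevin semigroup of the law of $\xi$, with generator $\mathcal L$. Let $F_t:\R^k\to\R^k$ be the image of the identity map under $Q_t$, and put $\omega(t)=\E\|F_t(\xi)\|^2$. Then $F_t(\xi)$ is centered, $\omega'(t)=-2\,\E\|\nabla F_t(\xi)\|^2$, and $\omega$ decays exponentially.

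By log-concavity, $Q_t$ does not increase Lipschitz constants (Bakry, Gentil and Ledoux, 2014, Chapter 3). So $u^\top F_t$ is $1$-Lipschitz for every unit vector $u$, and therefore $\|\partial_jF_t\|\le1$ for every $j$. Apply Theorem~\ref{thm:kls} to each component of $F_t(A^{1/2}\delta)$, and split the sum according to the size of $a_j$:
\[
\omega(t)\le C_0\sum_ja_j\,\E\|\partial_jF_t(\xi)\|^2\le\sum_{j:\,C_0a_j>t}C_0a_j-\frac t2\,\omega'(t).
\]
Integrating over $t>0$ gives $\int\omega\le C_0^2\tr(A^2)+\frac12\int\omega$. Thus $\int\omega\le2C_0^2\tr(A^2)$.

The map $\Psi=\int_0^\infty F_t\,dt$ solves $-\mathcal L\Psi(x)=x$. Its Jacobian is the Stein kernel of Courtade, Fathi and Pananjady (2019). Since $Q_t$ is self-adjoint,
\[
\E\|\nabla\Psi(\xi)\|^2=\E\,\xi^\top\Psi(\xi)=\int_0^\infty\omega(t/2)\,dt\le4C_0^2\tr(A^2).
\]
Finally, $\E\,\xi^\top W(\xi)=\E\langle\nabla\Psi(\xi),\nabla W(\xi)\rangle$, and Cauchy--Schwarz finishes the proof. \qed

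\section{Proof for Lemma \ref{lem:harmonic}}\label{app:harmonic}
Let $\delta'$ be an independent copy of $\delta$, let $r'=\|\delta'\|/\sqrt k$, and let $\omega$ be the cosine of the angle between $\delta$ and $\delta'$. Let $P_m$ be the Gegenbauer polynomial of $S^{k-1}$, normalized by $P_m(1)=1$. By the Funk--Hecke formula,
\[
b_m:=\int\|G_m\|^2d\sigma=\E\big[\langle e_m(r),e_m(r')\rangle\,P_m(\omega)\big].
\]
If $\delta$ is symmetric, then $G_m=0$ for odd $m$.

\medskip\noindent\emph{High degrees.}
Laplace's formula states that $P_m(\omega)=\E_T(\omega+\mathrm i\sqrt{1-\omega^2}\,T)^m$, where $T$ is a coordinate of an independent uniform point on $S^{k-2}$. Put $\varrho^2=\omega^2+(1-\omega^2)T^2$, so that $1-\varrho^2=(1-\omega^2)(1-T^2)$. Let $\Omega$ be the event $r,r'\in[1/2,2]$. Summing a geometric series gives, for $M\in\{4,6\}$,
\begin{equation}\label{eq:series}
\sum_{m\ge M}b_m\le2\,\E\frac{\one_\Omega\,\varrho^M}{(1-\omega^2)(1-T^2)} .
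\end{equation}
On $\Omega$ we have $|\omega|\le4|\delta^\top\delta'|/k$. Applying Lemma~\ref{lem:standard}c conditionally on $\delta'$ gives $\E|\delta^\top\delta'|^{4M}\le C\,\E\|\delta'\|^{4M}\le Ck^{2M}$. Also $\E T^{4M}\le Ck^{-2M}$. Hence $\one_\Omega\varrho^M$ has $L^4$ norm at most $Ck^{-M/2}$. The density of $T$ is proportional to $(1-u^2)^{(k-4)/2}$, so $(1-T^2)^{-1}$ has $L^4$ norm at most $C$ for $k\ge20$.

Let $\xi$ be the projection of $\delta'$ on the orthogonal complement of $\delta$. On $\Omega$ we have $(1-\omega^2)^{-1}\le4k/\|\xi\|^2$. Given $\delta$, the vector $\xi$ is isotropic and log-concave in dimension $k-1$. Take $L=\lfloor(k-1)/5\rfloor$ disjoint blocks $\xi_1,\dots,\xi_L$ of five coordinates each. Lemma~\ref{lem:standard}b gives $\E\|\xi_l\|^{-4}\le C$, and convexity gives $\|\xi\|^{-4}\le L^{-3}\sum_l\|\xi_l\|^{-4}$. So $\one_\Omega(1-\omega^2)^{-1}$ has $L^2$ norm at most $C$. H\"older's inequality in \eqref{eq:series} now yields
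\begin{equation}\label{eq:high}
\sum_{m\ge4}b_m\le Ck^{-2},\qquad \sum_{m\ge6}b_m\le Ck^{-3}.
\end{equation}

\medskip\noindent\emph{Low degrees.}
Let $\Pi_m$ be the orthogonal projection onto the symmetric traceless tensors of order $m$. For unit vectors $x,y$, the number $P_m(x^\top y)$ equals $\langle\Pi_mx^{\otimes m},\Pi_my^{\otimes m}\rangle$ times the leading coefficient of $P_m$. That coefficient is $\prod_{j=0}^{m-1}\frac{k-2+2j}{k-2+j}\le2^m$. With $v_m=r^{-m}e_m(r)$, it follows that
\begin{equation}\label{eq:low}
b_m\le(2/k)^m\,\big\|\E[v_m\otimes\Pi_m\delta^{\otimes m}]\big\|^2 .
\end{equation}

Suppose that $m\in\{1,2\}$, or that $m=3$ and $\delta$ is symmetric. Then $\E\,\Pi_m\delta^{\otimes m}=0$. For a symmetric traceless tensor $S$, the partial derivatives of $\langle S,x^{\otimes m}\rangle$ are polynomials of the same type and of degree $m-1$. So $m$ applications of Theorem~\ref{thm:kls} give $\E\langle S,\delta^{\otimes m}\rangle^2\le C\|S\|^2$. By duality, applied to each coordinate, every random element $X$ of a separable Hilbert space satisfies
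\begin{equation}\label{eq:dual}
\big\|\E[X\otimes\Pi_m\delta^{\otimes m}]\big\|^2\le C\,\E\|X\|^2 .
\end{equation}

For $m=1,2$ take $X=v_m-\E v_m$. Since $v_m$ is a $C$-Lipschitz function of $r$, \eqref{eq:shell} gives $\E\|X\|^2\le C/k$. By \eqref{eq:low},
\[
b_1\le Ck^{-2},\qquad b_2\le Ck^{-3}.
\]
For $m=3$, and for $m=4$ in the symmetric case, note that $\Pi_m\delta^{\otimes m}$ is an orthogonal projection of $\delta\otimes\Pi_{m-1}\delta^{\otimes(m-1)}$. Apply \eqref{eq:dual} in degree $m-1$ with $X=v_m\otimes\delta$, for which $\E\|X\|^2\le Ck$. This gives $b_3\le Ck^{-2}$, and $b_4\le Ck^{-3}$ in the symmetric case.

Combining these bounds with \eqref{eq:high} gives $\sum_{m\ge1}b_m\le Ck^{-2}$ in general. In the symmetric case only $b_2$, $b_4$ and the terms with $m\ge6$ remain, and their sum is at most $Ck^{-3}$. \qed

\end{document}
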